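# Subquadratic Chamfer-Linkage in High Dimensions: Logarithmic Approximation Is Sufficient for Moderate Aspect Ratio and Necessary under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Gowda et al. recently introduced Chamfer-linkage for Hierarchical Agglomerative Clustering (HAC), gave an exact quadratic-time algorithm, and asked for scalable approximations. We study how much accuracy must be given up to beat quadratic time.

Consider $n$ points in $\ell_1^d$ or $\ell_2^d$ with aspect ratio $\Delta$, and fix $\delta>0$. We give a randomized $O(\log(n\Delta))$-approximation that runs in $\tilde O((d+\Delta)n^{1+\delta})$ time and outputs a dendrogram of height $O(\log(n\Delta))$. Conversely, under the Orthogonal Vectors Hypothesis, no strongly subquadratic algorithm achieves ratio $o(\log n)$, even when $d=O(\log n)$ and $\Delta=n^{o(1)}$. Under this hypothesis, the threshold for strongly subquadratic time on inputs with $d,\Delta\le n^{1-\Omega(1)}$ is therefore $\Theta(\log n)$. In contrast, average-, Ward's and centroid-linkage admit constant ratios.

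For larger aspect ratios we obtain ratio $O(\log^2 n)$ in $\tilde O(dn^{1+\delta})$ time, and ratio $O(\log^4 n)$ with the same work and $\mathrm{polylog}(n\Delta)$ depth.

## 1 Introduction

HAC builds a hierarchy over a point set by starting from singletons and repeatedly merging the pair of clusters that a linkage function rates as closest. Gowda et al. [GFB+26] proposed *Chamfer-linkage*,
$$\mathtt{Ch}(A,B)=\sum_{a\in A}\min_{b\in B}\operatorname{dist}(a,b),$$
and found that it is more consistently accurate than five classical linkages on a benchmark consisting mostly of high-dimensional images and embeddings. Their exact algorithm takes $O(n^2)$ time, and they leave scalable, approximate and parallel algorithms as the next step.

The usual way past the quadratic barrier is to allow any merge whose value is within a factor $c$ of the current minimum. For average-, Ward's and centroid-linkage, a constant $c$ suffices for strongly subquadratic time in high dimensions [ACH19, BDF+24]. A single Chamfer distance can also be estimated within $1+\varepsilon$ in near-linear time [BIJ+23]. One might therefore expect Chamfer-linkage to scale equally well. This leads to our question:

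> ***How well can Chamfer-linkage be approximated in subquadratic time in high dimensions?***

We show that for moderate aspect ratio, and under a standard hypothesis, the answer is $\Theta(\log n)$.

**Algorithmic Results.** The difficulty is that $\mathtt{Ch}(C,A\cup B)$ can be far smaller than both $\mathtt{Ch}(C,A)$ and $\mathtt{Ch}(C,B)$. One merge can thus create a very cheap pair elsewhere, which even an approximate algorithm has to account for.

We avoid searching for such pairs by planning the hierarchy so that they never arise. The quantity $\mathtt{Ch}(C,P\setminus C)$ bounds the distance from $C$ to any other cluster from below, whatever happens outside $C$. We need it to be large for *every* cluster, since a single exception lowers the global minimum. We show that a local optimum of a multi-level facility location problem provides this guarantee.

**Hardness Results.** Chamfer distance can encode set containment. However, HAC starts from singletons, and a $c$-approximate algorithm has great freedom in which clusters it builds. We give a recursive gadget, of size $2^{O(c)}$ up to lower-order factors, that forces *every* $c$-approximate execution to assemble prescribed elongated clusters. The next merge then solves Orthogonal Vectors. The gadget is affordable as long as $c$ is a small multiple of $\log n$.

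For points in $\ell_1^d$ or $\ell_2^d$ with aspect ratio $\Delta$, and any constant $\delta>0$, we prove the following. The algorithms are randomized and succeed with high probability.

- An $O(\log(n\Delta))$-approximation of height $O(\log(n\Delta))$ can be computed in $\tilde O((d+\Delta)n^{1+\delta})$ time (Theorem 1). For quantized data, with $n^{o(1)}$ integer coordinates of magnitude $n^{o(1)}$, this is ratio $O(\log n)$ in time $n^{1+\delta+o(1)}$.
- The dependence on $\Delta$ becomes polylogarithmic at ratio $O(\log^2n)$, and the depth becomes polylogarithmic at ratio $O(\log^4 n)$ (Theorem 2).
- Under the Orthogonal Vectors Hypothesis, time $O(n^{2-\delta})$ requires ratio $\Omega(\log n)$, even for $d=O(\log n)$ and $\Delta=n^{o(1)}$ (Theorem 3).

For $\Delta\ge n$, our bounds leave a gap between $\log n$ and $\log^2 n$.

## 2 Preliminaries

**Approximate HAC.** The input is a multiset $P$ of $n$ points in $\mathbb R^d$, and $\operatorname{dist}$ is the $\ell_1$ or $\ell_2$ distance. All nonzero distances lie in a known range $[1,\Delta]$. We assume $\Delta\le 2^n$ and $d\le\mathrm{poly}(n)$. Logarithms are binary, $\tilde O$ hides $\mathrm{polylog}(n\Delta)$ factors, and constants may depend on the fixed $\delta\in(0,1)$.

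**Definition 1.** A *$c$-approximate execution* starts from singletons and merges until one cluster remains. Each step merges an ordered pair $(A,B)$ of active clusters with $\mathtt{Ch}(A,B)\le c\mu$, where $\mu$ is the current minimum of $\mathtt{Ch}$ over ordered pairs of distinct active clusters. We call $A$ the *source* and $B$ the *target*. The resulting tree is a *$c$-approximate dendrogram*.

Coincident points can be merged first, at value zero and with height $O(\log n)$. We therefore often view the input as a set $Q$ of distinct points with positive integer weights $m(x)$ of total at most $n$. Sums over points are then weighted, and $m(X)$ is the total weight of $X$.

**Padding.** For $X\subseteq Q$ define
$$\operatorname{pad}(X)=\mathtt{Ch}(X,Q\setminus X)=\sum_{x\in X}m(x)\operatorname{dist}(x,Q\setminus X),$$
with $\operatorname{pad}(Q)=\infty$. Enlarging the target can only decrease a Chamfer distance, a fact that also drives the exact algorithm of [GFB+26]. It gives the following.

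**Observation 1.** If $Y$ is disjoint from $X$, then $\mathtt{Ch}(X,Y)\ge\operatorname{pad}(X)$. If $X_1,\dots,X_k\subseteq X$ are disjoint, then $\operatorname{pad}(X)\ge\sum_i\operatorname{pad}(X_i)$.

**Sparse covers.** We use two standard tools.

- *Locality-sensitive hashing* [DIIM04]. For every $\rho>0$ there is a constant $\kappa_0$ such that, given $r$, one can sample a partition of $Q$ with $\tilde O(dn)$ work and $\tilde O(1)$ depth that has two properties. Points within distance $r$ share a part with probability $\Omega(n^{-\rho})$. Points farther apart than $\kappa_0r$ share a part with probability at most $n^{-10}$.
- *Exponential shifts* [MPX13]. Given an unweighted graph on at most $n$ vertices and $\beta>0$, one can sample a partition whose parts have hop-diameter $O(\beta^{-1}\log n)$ with high probability. Any fixed ball of $k$ hops lies in a single part with probability at least $e^{-2\beta k}$. This takes near-linear work and $\tilde O(1+\beta^{-1})$ depth.

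**Definition 2.** A *$(\kappa,q)$-cover at scale $r$*, with $\kappa\ge1$, is a family of subsets of $Q$, called *buckets*, each of diameter at most $\kappa r$. Every point lies in at most $q$ buckets and has a designated *home* bucket containing all points within distance $r$ of it.

**Lemma 1.** Given $r$, each of the following can be computed with high probability in $\tilde O(dn^{1+\delta})$ time.

1. A graph $H_r$ on $Q$ with $\tilde O(n^{1+\delta/2})$ edges, each of length $O(r)$, in which points within distance $r$ are at most two hops apart. This needs only $\tilde O(1)$ depth.
2. A $(\kappa,q)$-cover at scale $r$ with $\kappa=O(1)$ and $q=\tilde O(n^{\delta})$.

*Proof.* As in [HIS13], sample $O(n^{\delta/2}\log n)$ hash partitions with $\rho=\delta/2$ and put a star on every part. This gives $H_r$.

Next, sample $O(n^{\delta/2}\log n)$ exponential-shift partitions of $H_r$ with $\beta=(\delta\ln n)/8$, and take all their parts as buckets. These have hop-diameter $O(1)$. A two-hop ball is uncut in one partition with probability at least $n^{-\delta/2}$, so with high probability every point has a home. The uncut balls of a partition are found by two passes over the edges. ∎

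## 3 Logarithmic Approximation Algorithm

The algorithm first computes a forest in which every subtree is well padded. It then merges neighboring intervals in the leaf order of this forest.

### 3.1 A padded forest by local search

In this subsection $Q$ is any weighted metric space whose distinct points are at distance at least $1$. Let $D=2^I\ge1$ be a parameter and $L=\lceil\log(2nD)\rceil$. Suppose we have $(\kappa,q)$-covers at the scales $1,2,\dots,2^I$, and write $Z_i(x)$ for the home of $x$ at scale $2^i$.

We maintain a rooted forest whose leaves are the points of $Q$. Every node $u$ has a *level* $\lambda(u)$ and a *location* in $Q$. A leaf has level $0$ and is located at itself, and a parent is exactly one level above its children. An internal node that loses all its children is deleted.

Let $S_u$ be the set of leaves below $u$, and let $m(u)=m(S_u)$. Let $\ell(u)$ be the distance between the locations of $u$ and its parent, or $\ell(u)=D$ if $u$ is a root. The *credit* of $u$ is
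$$G(u)=\sum_{v\text{ in the subtree of }u}2^{\lambda(v)}.$$

**Lemma 2.** In $\tilde O(qnD)$ time one can compute a forest with levels at most $L$ such that, with $K=22\kappa$:

- **(F1)** $m(u)\ell(u)\le 4L\cdot2^{\lambda(u)}$ for every node $u$;
- **(F2)** $G(u)\le K\operatorname{pad}(S_u)$ for every node $u$;
- **(F3)** every leaf is within distance $2D$ of the location of its root.

*Proof.* We charge a node of level $j$ an opening cost of $2^j$, and make travel slightly cheaper at higher levels. Let $\alpha_j=2-j/L$ and define
$$\varphi(x)=\sum_{u:\,x\in S_u}\alpha_{\lambda(u)}\,\ell(u),\qquad \Phi=\sum_{x\in Q}m(x)\varphi(x)+\sum_{u\text{ internal}}2^{\lambda(u)}.$$
Initially every leaf is a root, so $\Phi\le2nD$.

We say that a leaf $x$ *follows* a leaf $y$ if we make $x$ a child of the parent of $y$, or make $x$ a root when $y$ is a root. By the triangle inequality, the new value of $\varphi(x)$ is then at most
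$$\varphi(y)+2\operatorname{dist}(x,y).\tag{1}$$

We estimate padding through the covers. For $x\in S_u$ let
$$p_u(x)=1+\sum_{i:\,Z_i(x)\subseteq S_u}2^i,\qquad p(u)=\sum_{x\in S_u}m(x)p_u(x).$$
If $i$ is the largest index in the first sum, then $\operatorname{dist}(x,Q\setminus S_u)>2^i$ and $p_u(x)\le2^{i+1}$. If that sum is empty, then $p_u(x)=1$. Hence
$$m(u)\le p(u)\le2\operatorname{pad}(S_u).\tag{2}$$

We apply the following four moves for as long as possible.

*Exit.* If $\varphi(x)>3D$, make $x$ a root. Now $\varphi(x)=2D$, so $\Phi$ drops by at least $m(x)$.

*Relax.* If $x$ and $y$ share a bucket of scale $r$ and $\varphi(x)>\varphi(y)+3\kappa r$, let $x$ follow $y$. By (1), $\Phi$ drops by at least $m(x)\kappa r\ge m(x)$.

*Promote.* If a node $u$ of level $j$ violates (F1), give it a new parent $u'$ of level $j+1$ at the location of $u$. Attach $u'$ to the former grandparent of $u$ if there was one, and otherwise make $u'$ a root.

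If $u$ had a parent $v$, then $\ell(u')$ is at most the old value of $\ell(u)+\ell(v)$. If $u$ was a root, then $\ell(u')$ equals the old $\ell(u)$. In both cases the length $\ell(u)$ is now paid at rate $\alpha_{j+1}$ instead of $\alpha_j$. So $\Phi$ drops by at least
$$\frac{m(u)\ell(u)}{L}-2^{j+1}\ \ge\ \frac{m(u)\ell(u)}{2L}\ \ge\ \frac{m(u)}{2L},$$
where we used that a positive length is at least $1$. Moreover $4L\cdot2^j<m(u)\ell(u)\le\Phi\le2^L$. Thus levels never exceed $L$, and all rates lie in $[1,2]$.

*Dissolve.* Suppose that no Relax move applies and $G(u)>11\kappa\,p(u)$. For each $x\in S_u$, take the least $i$ with $Z_i(x)\not\subseteq S_u$, and let $x$ follow some $y\in Z_i(x)\setminus S_u$. If there is no such $i$, make $x$ a root.

In the first case $p_u(x)\ge2^i$ and $\varphi(y)\le\varphi(x)+3\kappa2^i$, and the move does not change $\varphi(y)$. By (1), $\varphi(x)$ rises by at most $5\kappa p_u(x)$. In the second case it rises by at most $2D=p_u(x)$. All internal nodes in the subtree of $u$ disappear, which saves $G(u)-|S_u|>10\kappa p(u)$. So $\Phi$ drops by at least $5\kappa p(u)\ge m(u)$.

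When no move applies, (F1) holds, and (F2) follows from (2). For (F3), note that $\varphi(x)\le3D$, the root contributes at least $D$, and all rates are at least $1$.

It remains to bound the time. A move that changes the root paths of $s$ leaves decreases $\Phi$ by at least $s/(2L)$. So there are at most $4nDL$ path changes in total, and it suffices to process each in $\tilde O(q)$ time.

Each leaf stores its path and $\varphi$. Each bucket $Z$ keeps its members in two search trees, one ordered by $\varphi$ and one ordered lexicographically by root-to-leaf path. The first detects Relax moves. In the second, $Z\cap S_u$ is contiguous. Hence $Z\subseteq S_u$ exactly when the first and last members lie in $S_u$, and otherwise one of these two can serve as $y$ in Dissolve.

Each node stores $m(u)$, $G(u)$ and
$$p(u)=m(u)+\sum_{Z\subseteq S_u}r_Z\,h_Z,$$
where $r_Z$ is the scale of $Z$ and $h_Z$ is the total weight of the points whose home is $Z$. A path change affects at most $q(I+1)$ buckets, each of which contributes to at most $L+1$ nodes. It creates or deletes $O(L)$ nodes, each affecting $O(L)$ credits. We retest every leaf, bucket and node whose values changed, and keep lists of the applicable moves. ∎

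### 3.2 From the forest to the merges

Apply Lemma 2 with $D$ the least power of two that is at least $\Delta$. Sort the trees by nondecreasing root level, and list the leaves in depth-first order. Every $S_u$ is then an interval.

The *$j$-blocks* are the sets $S_u$ with $\lambda(u)=j$, except that we add to the first of them the prefix of leaves whose root has level below $j$. If there is no node of level $j$, then $Q$ is the only $j$-block. The $j$-blocks partition $Q$ into intervals. Each $(j-1)$-block lies inside a $j$-block, because the first node of level $j-1$ is either a root or a child of the first node of level $j$.

For an interval $X$, define
$$G_j(X)=\sum_{u:\ S_u\subseteq X,\ \lambda(u)\le j}2^{\lambda(u)}.$$
This quantity controls Chamfer distances from both sides.

**Lemma 3.** Let $j\ge1$, and let $X,Y$ be adjacent intervals inside one $j$-block. Then:

1. $G_j(X)\le K\operatorname{pad}(X)$. This holds for every interval and also for $j=0$.
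2. $G_j(X)+G_j(Y)\le G_j(X\cup Y)\le G_j(X)+G_j(Y)+2^{j+1}$.
3. $\min\{\mathtt{Ch}(X,Y),\mathtt{Ch}(Y,X)\}\le4L\,\big(G_j(X\cup Y)+2^{j+1}\big)$.

*Proof.* The nodes counted by $G_j(X)$ form complete subtrees with disjoint leaf sets. So part 1 follows from (F2) and Observation 1.

For part 2, a node counted for $X\cup Y$ but for neither $X$ nor $Y$ contains the two leaves at which $X$ and $Y$ meet. There is at most one such node per level.

For part 3, let $o$ be the location of the block's node of level $j$, or any point if there is no such node. Every $x$ in the block satisfies
$$\operatorname{dist}(x,o)\le\sum_{u:\ x\in S_u,\ \lambda(u)<j}\ell(u).$$
If $x$ has an ancestor of level $j$, this is the triangle inequality. Otherwise the sum includes a root's term $D\ge\Delta$.

At each level, at most two nodes meet the interval $X\cup Y$ without being contained in it. Therefore (F1) gives
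$$\sum_{x\in X\cup Y}m(x)\operatorname{dist}(x,o)\le4L\,\big(G_j(X\cup Y)+2^{j+1}\big).$$
Suppose $m(X)\le m(Y)$. Then $\mathtt{Ch}(X,Y)\le\sum_{x\in X}m(x)\operatorname{dist}(x,o)+m(Y)\operatorname{dist}(o,Y)$, which is at most the left-hand side above. ∎

The merges are performed in phases $j=1,2,\dots$ until one cluster remains. In phase $j$, call a cluster $X$ *deficient* if $G_j(X)<2^j$.

> **Phase $j$.** Scan the clusters of each $j$-block from left to right. Merge each deficient cluster with the next cluster of the block, or with the previous one if it is last. Use the lighter of the two as the source.

A deficient cluster other than $Q$ always has a partner. Indeed, a block other than $Q$ contains the leaves of a node of level $j$, so the whole block is not deficient.

**Theorem 1.** *For $n$ points in $\ell_1^d$ or $\ell_2^d$ with aspect ratio $\Delta$ and any constant $\delta>0$, an $O(\log(n\Delta))$-approximate execution of Chamfer-linkage HAC can be computed with high probability in $\tilde O((d+\Delta)n^{1+\delta})$ time. Its dendrogram has height $O(\log(n\Delta))$.*

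*Proof.* We claim that after phase $j$, if more than one cluster remains, every cluster $X$ is an interval inside a $j$-block and satisfies
$$2^j\le G_j(X)\le14\cdot2^j.$$
For $j=0$ the clusters are single points of $Q$, and $G_0=1$.

At the start of phase $j$, every cluster has $2^{j-1}\le G_j(X)\le7\cdot2^j+2^j$, since a $j$-block contains at most one node of level $j$. By Lemma 3(2), the result of a merge is not deficient. So every cluster formed in the phase consists of at most three old clusters, all but at most one of them deficient. By Lemma 3(2) again, its value of $G_j$ is at most $(8+1+1+2+2)2^j$. This proves the claim.

By Lemma 3(3), every merge in phase $j$ has value at most $64L\cdot2^j$. Throughout the phase, every active cluster contains a cluster from the end of phase $j-1$. Lemma 3(1) and Observation 1 therefore give $\mu\ge2^{j-1}/K$. The execution is thus $128KL$-approximate.

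While two clusters remain we have $2^j\le K\operatorname{pad}(X)\le Kn\Delta$. So there are $O(\log(n\Delta))$ phases, each adding at most two to the height. The forest has $O(nL)$ nodes, so a phase takes $\tilde O(n)$ time. Lemmas 1 and 2 account for the rest of the running time. ∎

In contrast, the exact dendrogram can have height $n-1$, as it does for points on a line whose gaps increase from $1$ to $2$.

## 4 Algorithms for Large Aspect Ratio

We now remove the linear dependence on $\Delta$ by treating widely separated distance scales one at a time.

**Definition 3.** A *$\Lambda$-coarsening* of a weighted set $Q$ at scale $r$ is a partition in which every part $S$ has diameter at most $\Lambda r$ and $\operatorname{pad}(S)\ge r\cdot m(S)$.

**Lemma 4.** With high probability, an $O(\log n)$-coarsening can be computed in $\tilde O(dn^{1+\delta})$ time. An $O(\log^2n)$-coarsening can be computed with the same work and $\tilde O(1)$ depth.

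*Proof.* For the first statement, give distinct points the distance $\max\{1,\operatorname{dist}(x,y)/r\}$, and write $\operatorname{pad}'$ for padding in this metric. A cover at scale $2^ir$ in the original metric is a cover at scale $2^i$ in the new one. Apply Lemma 2 with the least power of two $D$ such that $D\ge8K\lceil\log(2nD)\rceil$, so that $D=O(\log n)$.

Take the leaf sets of the trees as the parts. By (F3) they have diameter at most $4Dr$. For a root $u$, (F1) and (F2) give
$$m(u)D\le4L\,G(u)\le4KL\operatorname{pad}'(S_u).$$
Hence $2m(u)\le\operatorname{pad}'(S_u)\le m(u)+\operatorname{pad}(S_u)/r$, as required.

For the second statement, work in the graph $H_{4r}$ and let $k=2\lceil\log n\rceil+2$. Start with $U=Q$, and repeat the following round until $U$ is empty. Sample an exponential-shift partition of the whole graph with $\beta=1/(16k)$. For each part $C$ meeting $U$, let $F$ be the set of points of $C\cap U$ whose $2k$-hop ball lies in $C$. If $m(F)\ge m(C\cap U)/2$, declare $F$ a *core* with *territory* $C\cap U$, and remove this territory from $U$.

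A $2k$-hop ball is cut with probability at most $1/4$. So each round at least halves $m(U)$ in expectation, and $O(\log n)$ rounds suffice with high probability. Distinct cores are more than $2k$ hops apart, because every other core from the same or a later round avoids $C$.

Let $N_i(F)$ be the $i$-hop neighborhood of a core $F$. Since $2^{k/2}>n$, some even $i\le k-2$ satisfies $m(N_{i+2}(F))\le2m(N_i(F))$. The sets $N_{i+2}(F)$ chosen for different cores are disjoint. Assign each of them to its core, and assign every remaining point to the core whose territory contains it.

The resulting part $S$ has hop-diameter $O(\log^2n)$, and $m(S)\le2m(N_i(F))+2m(F)\le4m(N_i(F))$. Every point of $N_i(F)$ is at distance more than $4r$ from $Q\setminus S$. Hence $\operatorname{pad}(S)\ge r\cdot m(S)$. All steps can be carried out by sorting and by breadth-first searches of polylogarithmic depth. ∎

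**A hierarchy of partitions.** Suppose we can compute $\Lambda$-coarsenings, where $\Lambda\ge2$, and let $R_t=(5\Lambda)^t$. We build nested partitions $\mathcal P_0,\mathcal P_1,\dots$ such that every $S\in\mathcal P_t$ satisfies
$$\operatorname{diam}(S)\le R_t,\qquad\operatorname{pad}(S)\ge m(S)R_{t-1}.\tag{3}$$
The parts of $\mathcal P_0$ are the single points of $Q$. To obtain $\mathcal P_{t+1}$, represent each part of $\mathcal P_t$ by one of its points, carrying the weight of the part. Then coarsen the representatives at scale $4R_t$.

Replacing two points by their representatives changes their distance by at most $2R_t$. A new part therefore has diameter at most $(4\Lambda+2)R_t\le R_{t+1}$ and padding at least $2R_t\,m(S)$, which proves (3). Once $R_{t-1}>\Delta$, condition (3) forces $\mathcal P_t=\{Q\}$.

**Scheduling the merges.** View the parts as the nodes of a tree. Call one heaviest child of each part its *main* child. The *base* of a part is the point reached by following main children. Give every non-main child $S\in\mathcal P_t$ the key $m(S)R_{t+1}$. Process these parts in nondecreasing order of key, and merge the cluster containing the base of $S$ into the cluster containing the base of its parent.

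**Theorem 2.** *For $n$ points in $\ell_1^d$ or $\ell_2^d$ with aspect ratio $\Delta\le2^n$ and any constant $\delta>0$, an $O(\log^2n)$-approximate execution of Chamfer-linkage HAC can be computed with high probability in $\tilde O(dn^{1+\delta})$ time. An $O(\log^4n)$-approximate execution can be computed with the same work and $\mathrm{polylog}(n\Delta)$ depth.*

*Proof.* We show that the schedule is $(5\Lambda)^2$-approximate. Consider the moment at which a part $S$ with key $\theta$ is processed. Its non-main proper descendants have smaller keys, so all of $S$ has been joined. No proper ancestor of $S$ has its base in $S$, so nothing else has joined it. The source is thus exactly $S$, and by (3) the merge has value at most $\theta$.

Now take any active cluster $X$. The scheduled merges form a tree on $Q$, directed toward the base of $Q$. So $X$ contains a point $x$ that is the base of $Q$ or whose outgoing merge is still pending. Let $S_0\subseteq\dots\subseteq S_k$, with $S_i\in\mathcal P_i$, be the parts with base $x$. Let $i$ be the largest index with $S_i\subseteq X$.

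If $i=k$, then $S_k\ne Q$ and its merge is pending, so $m(S_i)R_{i+1}\ge\theta$. If $i<k$, then some non-main child of $S_{i+1}$ is pending. That child is no heavier than $S_i$, so again $m(S_i)R_{i+1}\ge\theta$. By (3) and Observation 1, $\operatorname{pad}(X)\ge\theta/(5\Lambda)^2$. Hence $\mu\ge\theta/(5\Lambda)^2$.

The hierarchy needs $O(1+\log\Delta)$ calls to Lemma 4. The schedule and the dendrogram are obtained by sorting, since the merges into each base form a chain ordered by key. ∎

## 5 Quadratic Time Lower Bound

The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\varepsilon_0>0$ there is a constant $C$ with the following property. No randomized $O(N^{2-\varepsilon_0})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair, with one vector from each list. OVH follows from the randomized Strong Exponential Time Hypothesis (SETH) [Wil05].

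We reduce from *containment*: given nonempty sets $S_1,\dots,S_N\subseteq[M]$ with $M\le\log^2N$, decide whether $S_i\subseteq S_j$ for some $i\ne j$. This problem has no strongly subquadratic algorithm under OVH (see [BCH16]). We recall the reduction.

First make the vectors of each list distinct, by appending $O(\log N)$ coordinates that are zero in the other list. Let $s$ be the resulting dimension, and use three blocks of $s$ elements. Map a vector $a$ of the first list to its support in block 1 and the first $s-|a|$ elements of block 2. Map a vector $b$ of the second list to its zeros in block 1, all of block 2, and the first $|b|$ elements of block 3. The sets are distinct and have sizes $s$ and $2s$ respectively, so containments correspond exactly to orthogonal pairs.

Fix a containment instance and an integer $c\ge1$. Let $g=1/(16cM)$, and let $\varepsilon=2^{-T}$ be the largest power of two not exceeding $1/(128c^2M)$.

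### 5.1 The construction

**Cells.** A *$t$-cell* is a real interval $J=(y,z]$ carrying a finite set of *marks*. Its *head* is the mark $z$, and its *tip* is its leftmost mark, which will be $y+2^{-t}|J|$. A $0$-cell has only the mark $z$.

For $t\ge1$, cut $J$ at the relative positions
$$2^{-t},\ 2^{1-t},\ \dots,\ \tfrac12,\ \dots,\ 1-2^{1-t},\ 1-2^{-t},$$
and discard the first piece. This leaves $2t-1$ *segments*. Cut each segment into $B_t=\lceil16c/2^t\rceil$ equal pieces. Let $p_0<\dots<p_{k_t}=z$ be the endpoints of these pieces, where $k_t=(2t-1)B_t$.

The *children* of $J$ are the $(t-1)$-cells $(p_{b-1},p_b]$. The marks of $J$ are $p_0$ together with the marks of its children. We write $h_b=p_{b+1}-p_b$. Consecutive values of $h_b$ differ by a factor of at most two.

Weights will grow geometrically along a cell, so that the lightest cluster always has a cheap merge to its right. The next child reaches back to within $2^{1-t}h_b$ of $p_b$, which makes this merge about $2^t$ times cheaper than a step of length $h_b$. Cells with larger $t$ can therefore take longer steps, and this keeps the total weight singly exponential in $c$.

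**Weights.** Let $\eta=\frac12\prod_{t=1}^T(2^tB_t)^{-1}$. In a $t$-cell, the marks $p_0,\dots,p_{k_t-1}$ have *rank* $t$, and $p_b$ has weight
$$w_b=W_t\,2^{(t+2)b},\qquad W_t=2c\,k_t\,(U_{t-1}+1)/\eta.$$
Here $U_t$ is the total weight of the marks of a $t$-cell other than its head. Thus $U_0=0$ and $U_t=k_tU_{t-1}+\sum_{b<k_t}w_b$. Finally, let
$$H=2c(U_T+1)/\eta,\qquad W=32cMH.$$

**Strands.** We first work in $\ell_\infty^{M+N}$, with standard basis $u_1,\dots,u_M,v_1,\dots,v_N$. For each $i$ and each $e\in S_i$, the *strand* $(i,e)$ is the segment parametrized by $x\mapsto(1-x)u_e+xv_i$ for $x\in[0,1]$.

On each strand we place the $T$-cell $(g,1-\varepsilon]$ and give its head weight $H$. We also place a *terminal* of weight $W$ at position $g$. Marks and terminals are called *sites*, and a site of weight $w$ consists of $w$ coincident input points.

All distances are at most $1$, and the distance along a strand is $|x-x'|$. Position $x$ on strand $(i,e)$ is at distance at least $x$ from every strand with a different $i$. It is at distance at least $1-x$ from every strand with a different $e$.

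**Lemma 5.** Distinct sites are at distance at least $\eta=2^{-O(T^2)}$. The number of input points is at most $N\cdot2^{O(c+T^3)}$.

*Proof.* A $T$-cell has length at least $1/2$, and a child of a $t$-cell $J$ has length at least $|J|/(2^tB_t)$. So the tip of every cell is at least $\eta$ from the left endpoint of that cell. Every mark is the tip of some cell, which settles distances within a strand. Sites on different strands are at least $\varepsilon\ge\eta$ apart.

Since $B_t\le16c\le2^T$, we have $\log(1/\eta)=O(T^2)$. Hence
$$\log(U_t+1)\le\log(U_{t-1}+1)+O(T^2)+(t+2)k_t.$$
Also $\sum_{t\le T}(t+2)k_t\le\sum_{t\le T}2t(t+2)(1+16c/2^t)=O(T^3+c)$. There are at most $NM$ strands, each of weight $U_T+H+W$. ∎

**Lemma 6.** Let $J$ be a $t$-cell of the construction, with $t\ge1$, and let $b<k_t$. Every site outside $J$ is at distance at least $B_th_b/2$ from $p_b$.

*Proof.* We first show, by downward induction on $t\ge0$, that for every $t$-cell $J=(y,z]$ the open interval $(z,z+2^{-t-1}|J|)$ contains neither a mark nor the number $1$.

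For $t=T$ this holds because $1-z=2^{-T}$. Now consider a child of length $h$ of a $t$-cell $J$; we need a gap of $2^{-t}h$ after it. If it is not the last child, the next mark is the tip of the next child, at distance at least $2^{1-t}\cdot h/2$. If it is the last child, then $h\le|J|/2$, and the gap after $J$ suffices.

It follows that a mark $p\in J$ is at distance at least
$$\min\{p-y,\ z-p+2^{-t-1}|J|\}$$
from every site outside $J$. For sites on other strands this uses the bound $\min\{p,1-p\}$. On the closure of each segment of $J$, the displayed minimum is at least half the length of that segment. The mark $p_b$ lies in the closure of a segment of length $B_th_b$. ∎

### 5.2 Every approximate execution builds the gadgets

For $0\le t\le T$, let $\mathcal C_t$ be the clustering whose clusters are the $t$-cells and the individual sites that lie in no $t$-cell.

**Lemma 7.** Every $c$-approximate execution passes through $\mathcal C_0,\mathcal C_1,\dots,\mathcal C_T$.

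*Proof.* While some site is split among several clusters we have $\mu=0$, so only coincident points can merge. The execution therefore reaches $\mathcal C_0$.

Now let $t\ge1$. Suppose the current clustering coarsens $\mathcal C_{t-1}$ and strictly refines $\mathcal C_t$. We show that the next merge $(X,Y)$ stays inside a $t$-cell.

Some $t$-cell contains a cluster that misses its head, so $\mu\le U_t$. Heads of $t$-cells and sites outside $t$-cells are marks of rank above $t$, heads of $T$-cells, or terminals. All of these have weight greater than $cU_t/\eta$. By Lemma 5, a cluster containing one of them cannot be the source. So $X$ lies in a $t$-cell $J$ and misses its head.

The clusters in $J$ are unions of $\{p_0\}$ and children of $J$. Define the *top* of such a cluster as the largest $b$ for which it contains $p_b$. Let $a<k_t$ be the top of $X$. Let $X'$ be the cluster in $J$ with the smallest top $b\le a$. Let $Y'\ne X'$ be the cluster containing the child $(p_b,p_{b+1}]$, whose tip is $p_b+2^{1-t}h_b$. We bound $\mathtt{Ch}(X',Y')$ in three parts.

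- The mark $p_b$ contributes at most $2^{1-t}w_bh_b$.
- For $j\ge1$, the mark $p_{b-j}$ is within $(2+4+\dots+2^j+1)h_b\le2^{j+1}h_b$ of that tip. Together these marks contribute at most $w_bh_b\sum_{j\ge1}2^{j+1-(t+2)j}\le2^{1-t}w_bh_b$.
- The remaining marks contribute at most $k_tU_{t-1}\le W_t\eta\le2^{1-t}w_bh_b$, because $\eta\le2^{1-t}h_b$ by Lemma 5.

Hence $\mu\le6\cdot2^{-t}w_bh_b$. The product $w_bh_b$ increases with $b$. If $Y$ were outside $J$, then Lemma 6 would give
$$\mathtt{Ch}(X,Y)\ \ge\ w_aB_th_a/2\ \ge\ 8c\cdot2^{-t}w_bh_b\ >\ c\mu,$$
a contradiction. ∎

Let $C_i$ consist of all input points on the strands $(i,e)$ with $e\in S_i$.

**Lemma 8.** Every $c$-approximate execution passes through $\{C_1,\dots,C_N\}$. If the instance has a containment, then the next merge is a pair $(C_i,C_j)$ with $S_i\subseteq S_j$.

*Proof.* We continue from $\mathcal C_T$, and "head" now means the head of a $T$-cell. Heads with the same index $i$ are at distance $\varepsilon$ from each other. A head is at distance at least $1/2$ from every terminal and from every site with a different index. A terminal is at distance between $\varepsilon/2$ and $\varepsilon$ from the nearest mark on its own strand, and at least $g\ge\varepsilon$ from all other strands.

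First suppose that the terminals are all separate clusters, and that every other cluster is a union of $T$-cells with a common index. If some index has two such unions, then
$$\mu\le M(H\varepsilon+U_T)\le2MH\varepsilon.$$
A terminal as source costs at least $W\varepsilon/2>c\mu$. Merging a union of cells into a terminal, or into a cluster with another index, costs at least $H/2>c\mu$. So before anything else happens, the cells of each index merge into a single cluster, which we call a *body*.

Next, while some terminal is outside its body, we have $\mu\le W\varepsilon$, and so $c\mu\le H/4$. A body as source costs at least $H/2$. Merging a terminal into anything but its own body costs at least $Wg=2H$. So each terminal joins its own body, and we reach $\{C_1,\dots,C_N\}$.

If $e\in S_i\setminus S_j$, the terminal of strand $(i,e)$ is at distance at least $1-g$ from $C_j$. Hence $\mathtt{Ch}(C_i,C_j)\ge W/2$. If $S_i\subseteq S_j$, every terminal of $C_i$ is at distance $g$ from a terminal of $C_j$, and so
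$$\mathtt{Ch}(C_i,C_j)\le MWg+M(H+U_T)\le W/(8c).$$
These two bounds differ by a factor greater than $c$. ∎

**Theorem 3.** *Assume OVH. For every $\delta>0$ there is $\gamma>0$ such that no randomized $O(n^{2-\delta})$-time algorithm computes a $(\gamma\log n)$-approximate Chamfer-linkage dendrogram. This holds for multisets of $n$ points in either $\ell_1^d$ or $\ell_2^d$, with $d=O(\log n)$ and $\Delta=2^{O((\log\log n)^2)}$.*

*Proof.* We first reduce the dimension. Replace the basis vectors by independent random vectors in $\{\pm1\}^d$, with $d=O(\log N)$. With high probability, all pairwise inner products are at most $d/8$ in absolute value.

The difference $a$ of two sites has at most four nonzero coordinates. Its image $z$ therefore satisfies
$$\tfrac58\|a\|_\infty^2\le\|z\|_2^2/d\le\tfrac{11}2\|a\|_\infty^2,\qquad\|z\|_\infty\le4\|a\|_\infty.$$
We also have $\|z\|_2^2/\|z\|_\infty\le\|z\|_1\le\sqrt d\,\|z\|_2$. So the distortion is at most $16$ in both norms. A $(c/16)$-approximate execution on the image is thus $c$-approximate on the original instance.

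We may assume $\delta<1$. Take $c=\lceil32\gamma\log N\rceil$, so that $T=O(\log\log N)$. By Lemma 5, the aspect ratio is as stated and $N\le n\le N^{1+O(\gamma)+o(1)}$. For small enough $\gamma$ and large $N$ we have $n\le N^{1+\delta/4}$, and hence $\gamma\log n\le c/16$. The instance can be written down in $\tilde O(n)$ time.

Run the supposed algorithm. For each dendrogram node whose two children are sets $C_i$ and $C_j$, test whether one of $S_i,S_j$ contains the other. By Lemma 8, these at most $N/2$ tests find a containment if there is one. The total time is $O(N^{2-\delta/2})$, contradicting OVH. ∎

Coincident points are not essential. One can spread the copies of each site evenly over a length of $\eta/(2cW)$ in one extra coordinate. This leaves the $\ell_\infty$ distances between different sites unchanged and still forces the copies to merge first. The aspect ratio then becomes $n^{O(\gamma)}$.

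## 6 Related Work on HAC

The closest earlier work is [GFB+26], which defines Chamfer-linkage and computes it exactly in $O(n^2)$ time. Abboud, Cohen-Addad and Houdrouge [ACH19] gave subquadratic approximations for Ward's and average-linkage. Bateni et al. [BDF+24] obtained a $c$-approximation for centroid-linkage in roughly $n^{1+O(1/c^2)}$ time for polynomial aspect ratio. Both rely on approximate nearest-neighbor search. The usual lower bound for exact HAC comes from the closest-pair problem, and it disappears at large constant ratios. Theorem 3 instead draws its hardness from clusters built during the execution.

On the parallel side, [BDF+25] gives $(1+\varepsilon)$-approximations for centroid and Ward's linkage in low dimensions. For Chamfer distance itself, [BIJ+23] estimates the distance between two given sets, and [DHJ+24] studies search among given sets under Chamfer similarity.

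Our algorithms use several classical ideas. These are sparse covers [AP90], ball growing, local search for facility location [KPR00], and hierarchies of facilities with decreasing transport rates [GMM00]. Random decompositions and tree embeddings [FRT04, MPX13, KPP26] give each point or pair a guarantee in probability or in expectation. Ramsey partitions [MN07] pad a large subset of the points at all scales. Lemma 2 differs in guaranteeing padding for every subtree, as the minimum in Definition 1 requires.

## 7 Conclusion

Under OVH, and for dimension and aspect ratio at most $n^{1-\Omega(1)}$, the approximation threshold for strongly subquadratic Chamfer-linkage is $\Theta(\log n)$. Thus Chamfer-linkage matches average-, Ward's and centroid-linkage in exact running time, but is conditionally harder to approximate.

Three questions remain open. The first is whether ratio $O(\log n)$ is possible with polylogarithmic dependence on $\Delta$. The second is whether it is possible with polylogarithmic depth in high dimensions. The third is whether every fixed $\gamma>0$ admits a strongly subquadratic $(\gamma\log n)$-approximation.
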